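\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{sch}[theorem]{Scheme}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Geometry of the Noise and the Cost of\\ Discrete Recursive Feedback Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The discrete recursive method of Hu and Jiang computes a
feedback on the Euler chain and applies it to the true diffusion. We ask what this
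feedback costs when nothing is assumed about its regularity. We treat the explicit
form of the method, with exact expectations and global minimization, for a compact
control set and data that are $C^2$ in the state and Lipschitz in time. For a
smooth, autonomous and uncontrolled diffusion coefficient driven by one Brownian
motion, the cost converges to the optimum for all data if and only if the integral
curves of that coefficient are straight. The criterion extends to several Brownian
motions when the Lie algebra of the noise has constant rank and is spanned by
brackets of length at most two. For straight uncontrolled noise the error is
$O(\Delta t^{1/2})$, and this exponent is sharp already for time-dependent additive
noise. For bounded data and uniformly elliptic noise, which may be controlled, the
error is $O(\Delta t)$, with no convexity assumption.

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space
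$(\Omega,\mathcal F,\{\mathcal F_t\},P)$. We study the controlled equation
\begin{equation}\label{sde}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_0=x_0\in\R^n,
\end{equation}
and the cost
\[
J(u)=\E\Big[\int_0^Tf(t,X_t,u_t)\,dt+g(X_T)\Big].
\]
Controls are progressively measurable and take values in a compact set
$U\subset\R^m$. Put $h=\Delta t=T/N$ and $t_i=ih$. Let $J^*$ be the infimum of $J$,
and let $\bar J_N$ be its infimum over controls that are constant on each
$[t_i,t_{i+1})$.

Hu and Jiang \cite{HJ} compute maps $\phi_i^N:\R^n\to U$ by a backward recursion
built on the Euler step. They then drive the \emph{true} equation \eqref{sde} with
\begin{equation}\label{uN}
u^N_t=\phi^N_i(X^N_{t_i}),\qquad t\in[t_i,t_{i+1}),
\end{equation}
where $X^N$ is the resulting state. They prove $J(u^N)-J^*\le Ch$, assuming a strong
monotonicity condition and four bounded derivatives of the optimal, the discrete
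optimal and the computed feedbacks. Control constraints or nonconvex costs usually
destroy this smoothness. This suggests a question: \emph{for which noises is $u^N$
near-optimal whatever the feedback looks like, and at what order?}

Convergence of value functions does not answer it. An Euler step differs from a true
step by a term of size $h$. The discrete value function is only Lipschitz, so each
of the $N$ steps might lose an amount of order $h$.

For values, Krylov \cite{Kr} proved $\bar J_N-J^*\le Ch^{1/6}$ for Lipschitz data,
and Jakobsen, Picarelli and Reisinger \cite{JPR} improved the order to $1/4$. See
\cite{BGS,PR} for the Euler chain. Order one is obtained in \cite{JPR,RSTZ} by
assuming that value functions are smooth. For policies, the results of
\cite{BK,PY,PZZ} start from the exact transition law of the sampled diffusion. In
particular, \cite{PZZ} obtains order $1/(m+1)$, up to logarithms, for
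entropy-regularized feedback and uncontrolled elliptic noise. In \cite{KLP} the
feedback is evaluated along the Euler path, and not at the true state. For general
Markov decision models it is known that a policy designed on a weakly close model
need not be near-optimal \cite{KY}.

We show that the answer depends on the symmetric products
\[
S_{jk}=\sigma_{k,x}\sigma_j+\sigma_{j,x}\sigma_k
\]
of the columns of $\sigma$. Our results concern Scheme \ref{scheme}, the explicit and
globally minimizing form of the recursion, under assumption (A1) below.
\begin{enumerate}
\item Let $\sigma=\sigma(x)$ be smooth. The method converges for all data if the
$S_{jk}$ lie in the span of the columns and their first brackets. It fails for some
smooth control-affine problem if some $S_{jk}$ leaves the Lie algebra of the columns
at a point of locally constant rank. The two conditions give an exact criterion when
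$d=1$, and for Lie algebras of constant rank and step at most two
(Theorem \ref{main1}).
\item If the $S_{jk}$ are bounded combinations of the columns, then
$J(u^N)-\bar J_N\le Ch^{1/2}$. For uncontrolled $\sigma$ one may replace $\bar J_N$ by
$J^*$ (Theorem \ref{main2}). The exponent cannot be raised, even for a fixed smooth
problem with time-dependent additive noise.
\item For bounded data and uniformly elliptic $\sigma(t,x,u)$ we have
$J(u^N)-J^*\le Ch$ (Theorem \ref{main3}). This is the order claimed for smooth
feedbacks in \cite{HJ}, now without any hypothesis on the solution.
\end{enumerate}

Several of our tools are classical. Symmetric products characterize geodesically
invariant distributions \cite{Le}. The covering of the singular set in Section 4.1 is
the usual one for semiconcave functions \cite{AAC}. Mollifying a discrete value
function to obtain a subsolution is Krylov's idea \cite{Kr}. We combine it with a
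band-limited kernel and a Bernstein-type estimate, in the spirit of \cite{Ev}.

Section 2 fixes the assumptions. Section 3 describes the scheme and its one-step
error. Section 4 states and proves the three theorems. Section 5 gives examples,
including those which show sharpness.

\section{Preliminaries}

We write $\jp{x}=(1+|x|^2)^{1/2}$, $a=\sigma\sigma^\top$,
$[\sigma_j,\sigma_k]=\sigma_{k,x}\sigma_j-\sigma_{j,x}\sigma_k$, and
\[
\LL^u=\partial_t+b(t,x,u)\cdot\nabla+\tfrac12a(t,x,u):D^2 .
\]
Throughout, $h\le1$, and $c,C$ are positive constants independent of $N$. Assumption
(A1) is always in force. The other two are used only where stated.

\begin{description}
\item[(A1)] For $\varphi=b,\sigma,f,g$, the functions $\varphi,\varphi_x,\varphi_{xx}$
are continuous, $\varphi_x$ and $\varphi_{xx}$ are bounded, and
$|\varphi(t,x,u)-\varphi(s,x,u)|\le C\jp{x}|t-s|$.
\item[(A2)] (Straight noise.) $S_{jk}=\sigma c_{jk}$ for bounded $\R^d$-valued
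functions $c_{jk}(t,x,u)$.
\item[(A3)] (Elliptic noise.) The data are bounded and uniformly Lipschitz in $t$,
and $a\ge\lambda_0I$ for some $\lambda_0>0$.
\end{description}

Assumption (A3) implies (A2), with $c_{jk}=\sigma^\top a^{-1}S_{jk}$. Assumption (A2)
also holds when $\sigma$ does not depend on $x$. For $d=1$ it is equivalent to
$\sigma_x\sigma\in\R\sigma$, because $\sigma_x$ is bounded. This says that every
integral curve of $\sigma$ lies on a straight line.

Fix $i,x,u$, evaluate the coefficients at $(t_i,x,u)$, and put
\[
Z=h^{-1/2}(W_{t_{i+1}}-W_{t_i}),\qquad Y=x+bh+\sqrt h\,\sigma Z,\qquad
T_i^u\varphi(x)=\E\varphi(Y).
\]
Let $hL_{jk}$, $j<k$, be the L\'evy areas of $W$ over the step. The law of $(Z,L)$
does not depend on $h$, and $\E[L\mid Z]=0$. This law has a strictly positive
density, namely the heat kernel of the free nilpotent group of step two
\cite[Chapter IV]{VSC}. We recall the It\^o--Taylor expansion.

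\begin{lemma}\label{taylor}
Let $X$ solve \eqref{sde} from $(t_i,x)$ with the constant control $u$. Then
$X_{t_{i+1}}=Y+M+R$, where
\[
M=\bar M+h\sum_{j<k}[\sigma_j,\sigma_k]L_{jk},\qquad
\bar M=\frac h4\sum_{j,k}S_{jk}(Z_jZ_k-\delta_{jk}).
\]
Moreover $\|M\|_{L^2}\le Ch\jp x$, $\|R\|_{L^2}\le Ch^{3/2}\jp x^2$, and
\[
|\E R|+\Big|\E\int_{t_i}^{t_{i+1}}f(s,X_s,u)\,ds-hf\Big|\le Ch^2\jp x^2 .
\]
Under \textup{(A3)} the factors $\jp x$ can be dropped.
\end{lemma}

\begin{lemma}\label{pc}
If $\sigma$ does not depend on $u$, then $\bar J_N\le J^*+C\sqrt h$.
\end{lemma}

\begin{proof}
Let $u$ be a control with state $X$. Take times $s_i$ uniform on $[t_{i-1},t_i]$,
independent of each other and of $\mathcal F_T$. Set $\tilde u=u_{s_i}$ on
$[t_i,t_{i+1})$ for $i\ge1$, and use a fixed value on the first interval. For
$\varphi=b,f$, the variables
\[
h\varphi(s_i,X_{s_i},u_{s_i})-\int_{t_{i-1}}^{t_i}\varphi(s,X_s,u_s)\,ds
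\]
are independent and centered given $\mathcal F_T$, and are $O(h)$ in $L^2$. Since
$\|X_s-X_{s_i}\|_{L^2}\le C\sqrt h$ for $s\in[t_i,t_{i+1}]$, it follows that
\[
\sup_t\Big\|\int_0^t[\varphi(s,X_s,\tilde u_s)-\varphi(s,X_s,u_s)]\,ds\Big\|_{L^2}
\le C\sqrt h .
\]
By Gronwall's inequality the states of $u$ and $\tilde u$ differ by $O(\sqrt h)$ in
$L^2$. Hence $J(\tilde u)\le J(u)+C\sqrt h$ for some realization of $(s_i)$.
\end{proof}

\section{The discrete recursive method}

\begin{sch}\label{scheme}
Set $V_N=g$. For $i=N-1,\dots,0$, put
\[
\QQ_i(x,u)=hf(t_i,x,u)+T_i^uV_{i+1}(x),\qquad V_i(x)=\min_{u\in U}\QQ_i(x,u).
\]
Let $\phi_i^N$ be any Borel selection of minimizers, and define $u^N$ by \eqref{uN}.
\end{sch}

All results below hold for every such selection.

\begin{lemma}\label{reg}
There is $C_0$, independent of $N$ and $i$, such that $V_i$ is $C_0$-Lipschitz and
$V_i-C_0|x|^2$ is concave. Moreover $|V_0(x_0)-\bar J_N|\le C\sqrt h$, and
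\begin{equation}\label{time}
|V_i-V_{i+1}|\le Ch\jp x^2,\qquad T_i^uV_{i+1}\ge V_{i+1}-Ch\jp x^2 .
\end{equation}
Under \textup{(A3)} the factors $\jp x$ can be dropped.
\end{lemma}

\begin{proof}
By dynamic programming, $V_i(x)$ is the infimum of the Euler cost over adapted
control sequences. For a fixed sequence, the first and second derivatives of the
chain in $x$ have bounded moments, by the discrete Gronwall inequality. So the cost
has bounded first and second derivatives, and the first claim follows by taking the
infimum. The strong error of the Euler scheme is $O(\sqrt h)$ uniformly in the
sequence, which gives the second claim.

Now start two chains from $x$ at times $t_i$ and $t_{i+1}$, with the same sequences
of noises and controls. After equally many steps they differ by $O(h\jp x)$ in $L^2$.
The extra step of the first chain changes the expected cost by $O(h\jp x^2)$, since
$g_{xx}$ is bounded. This proves the first inequality in \eqref{time}. The second
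follows from it and from $\QQ_i\ge V_i$.
\end{proof}

When $V-C_0|x|^2$ is concave, we write $p\in\partial V(x)$ if
\[
V(x+y)\le V(x)+p\cdot y+C_0|y|^2\quad\text{for all }y .
\]
This set is nonempty and is the usual superdifferential.

\subsection{The discrete maximum principle}

Suppose in this subsection that $U$ is convex and that the data are $C^1$ in $u$. Let
$H(t,x,p,q,u)=p\cdot b+q:\sigma+f$. With $Y$ formed from $u=\phi_i^N(x)$, define
$P_N=g_x$ and
\[
\bar P_i=\E P_{i+1}(Y),\quad Q_i=h^{-1/2}\E[P_{i+1}(Y)Z^\top],\quad
P_i=\bar P_i+hH_x(t_i,x,\bar P_i,Q_i,\phi_i^N).
\]
Then $P_i(x)\in\partial V_i(x)$, and
\begin{equation}\label{smp}
H_u(t_i,x,\bar P_i,Q_i,\phi_i^N)\cdot(u'-\phi_i^N)\ge0\qquad\text{for all }u'\in U.
\end{equation}
Indeed, assume $P_{i+1}\in\partial V_{i+1}$, and let $Y'$ be the Euler step from
$(x',u')$. Then $\QQ_i(x',u')-V_i(x)$ is at most
\[
\bar P_i\cdot(x'-x)+h\big[H(t_i,x',\bar P_i,Q_i,u')-H(t_i,x,\bar P_i,Q_i,u)\big]
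+C_0\E|Y'-Y|^2 .
\]
Taking $u'=u$ gives the first claim, and taking $x'=x$ gives the second.

\begin{remark}
This is the system of \cite{HJ}, except that there $H_x$ and $H_u$ are evaluated at
$P_i$ instead of $\bar P_i$. Without convexity, \eqref{smp} can have many solutions,
and Scheme \ref{scheme} selects one that is optimal for the Euler chain. We make no
claim about the implicit variant or about other stationary points.
\end{remark}

\subsection{The one-step error}

With $X$ as in Lemma \ref{taylor}, put
\[
e_i(x,u)=\E\Big[\int_{t_i}^{t_{i+1}}f(s,X_s,u)\,ds+V_{i+1}(X_{t_{i+1}})\Big]-\QQ_i(x,u).
\]
Since $\QQ_i(x,\phi_i^N(x))=V_i(x)$, summation gives
\begin{equation}\label{tele}
J(u^N)-V_0(x_0)=\E\sum_{i=0}^{N-1}e_i(X^N_{t_i},u^N_{t_i}).
\end{equation}

\begin{lemma}\label{step}
Write $V=V_{i+1}$ and $\varrho_i=\E[V(Y+M+R)-V(Y+M)]$. Then
$\varrho_i\le Ch^{3/2}\jp x^2$, and
\begin{equation}\label{step1}
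e_i\le\E[V(Y+\bar M)-V(Y)]+\varrho_i+Ch^2\jp x^2 .
\end{equation}
Let $\tilde Y=x+bh+\sqrt{2h}\,\sigma Z$. Under \textup{(A2)}, for every polynomial $q$
of degree at most two,
\begin{equation}\label{step2}
e_i\le C\sqrt h\;\E|V-q|(\tilde Y)+\varrho_i+Ch^2\jp x^2 .
\end{equation}
Under \textup{(A3)} the factors $\jp x$ can be dropped.
\end{lemma}

\begin{proof}
The bound on $\varrho_i$ holds because $V$ is Lipschitz. Since $\E[M\mid Z]=\bar M$,
Jensen's inequality gives $\E V(Y+M)\le\E V(Y+\bar M)+C_0\E|M-\bar M|^2$. With
Lemma \ref{taylor}, this proves \eqref{step1}.

Under (A2) we have $\bar M=h\sigma\pi(Z)$, where
$\pi(z)=\frac14\sum c_{jk}(z_jz_k-\delta_{jk})$. The Lipschitz function
$F(z)=V(x+bh+\sqrt h\sigma z)$ is differentiable almost everywhere. Hence
\[
V(Y+\bar M)-V(Y)\le\sqrt h\,\nabla F(Z)\cdot\pi(Z)+C_0|\bar M|^2\quad\text{a.s.}
\]
The components of $\pi(Z)$ are orthogonal to affine functions of $Z$. We may therefore
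replace $V$ by $V-q$ in $\E[\nabla F\cdot\pi]$. Gaussian integration by parts gives
\[
\E[\nabla F\cdot\pi]=\E\big[(V-q)(Y)\,(Z\cdot\pi(Z)-\operatorname{div}\pi(Z))\big].
\]
The last factor is at most $C\jp Z^3$ in absolute value, and
$\jp z^3e^{-|z|^2/2}\le Ce^{-|z|^2/4}$. This proves \eqref{step2}.
\end{proof}

\section{Convergence analysis}

For the first theorem, let $\sigma=\sigma(x)$ be smooth, with bounded derivatives of
every positive order. Let $\DD_2(x)$ be the span of the vectors $\sigma_j(x)$ and
$[\sigma_j,\sigma_k](x)$. Let $\DD_\infty(x)$ be the span of the $\sigma_j$ and all
their iterated brackets at $x$. Call $\sigma$ \emph{reliable} if $J(u^N)\to J^*$ for
all $T,x_0,U$ and all $b,f,g$ satisfying (A1).

\begin{theorem}\label{main1}
Let $\sigma$ be as above.
\begin{enumerate}
\item[(i)] If $S_{jk}(x)\in\DD_2(x)$ for all $x,j,k$, then $\sigma$ is reliable.
\item[(ii)] Suppose that $\dim\DD_\infty$ is constant near $x_0$ and that
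$S_{jk}(x_0)\notin\DD_\infty(x_0)$ for some $j,k$. Then for every $T$ there are data
for which
\[
\liminf_{N\to\infty}J(u^N)>J^*=\lim_{N\to\infty}V_0(x_0).
\]
Here $U$ is a triangle, $g=0$, and $b,f$ are smooth, compactly supported in $x$ and
affine in $u$.
\item[(iii)] If $\DD_2=\DD_\infty$ has constant dimension, then $\sigma$ is reliable
if and only if all $S_{jk}$ take values in $\DD_\infty$. If $d=1$, then $\sigma$ is
reliable if and only if each of its integral curves lies on a straight line.
\end{enumerate}
\end{theorem}

In the next two theorems $\sigma$ may depend on $(t,x,u)$.

\begin{theorem}\label{main2}
Under \textup{(A1)} and \textup{(A2)}, we have $0\le J(u^N)-\bar J_N\le C\sqrt h$. If
in addition $\sigma$ does not depend on $u$, then $J(u^N)-J^*\le C\sqrt h$.
\end{theorem}

\begin{theorem}\label{main3}
Under \textup{(A1)} and \textup{(A3)}, uniformly in $x_0$,
\[
0\le J(u^N)-J^*\le Ch,\qquad |V_0(x_0)-J^*|\le Ch .
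\]
\end{theorem}

Part (iii) of Theorem \ref{main1} follows from (i) and (ii). For $d=1$, note that
$\sigma_x\sigma\notin\R\sigma$ at $x_0$ forces $\sigma\ne0$ near $x_0$, so the rank
condition in (ii) holds. We prove the remaining statements in order.

\subsection{The sufficient condition}

The key fact is that a locally bounded drift cannot cancel the L\'evy area. The state
therefore avoids all kinks that are transversal to $\DD_2$.

\begin{lemma}\label{avoid}
Let $dX_s=\beta_s\,ds+\sigma(X_s)\,dW_s$ and $X_0=x_0$, where $\beta$ is adapted and
$|\beta_s|\le C\jp{X_s}$. Let $v-C_0|x|^2$ be concave. Let $\mathcal B$ be the set of
points $x$ at which $p-p'$ is not orthogonal to $\DD_2(x)$ for some
$p,p'\in\partial v(x)$. Then $P(X_t\in\mathcal B)=0$ for every $t>0$.
\end{lemma}

\begin{proof}
Take rational vectors $x_*,q,q'$ and a rational $\varepsilon>0$. Let $K$ be the
compact set of points in $\bar B_\varepsilon(x_*)$ at which $\partial v$ meets both
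$\bar B_\varepsilon(q)$ and $\bar B_\varepsilon(q')$. Put $\nu=q-q'$ and
$\varepsilon'=(2+4C_0)\varepsilon$. For $p\in\partial v(y)$ and $p'\in\partial v(y')$ we
have $(p-p')\cdot(y-y')\le2C_0|y-y'|^2$. Hence
\begin{equation}\label{flat}
|\nu\cdot(y-y')|\le\varepsilon'|y-y'|\qquad(y,y'\in K).
\end{equation}
The set $\mathcal B$ is covered by those $K$ for which
$\nu\cdot\xi>\varepsilon'|\xi|$ on $O=\bar B_{2\varepsilon}(x_*)$, where $\xi$ is one of
the fields $\sigma_j$ or $[\sigma_j,\sigma_k]$, $j<k$. Fix such $K$ and $\xi$. By
\eqref{flat}, for $x\in O$, $y\in\R^n$ and $\delta>0$,
\begin{equation}\label{line}
\operatorname{diam}\{s\in\R:\operatorname{dist}(y+s\xi(x),K)\le\delta\}\le C\delta .
\end{equation}

Expand $X$ on $[t-\ell,t]$, with coefficients evaluated at $X_{t-\ell}$:
\[
X_t=X_{t-\ell}+\sqrt\ell\,\sigma Z+\frac\ell4\sum_{j,k}S_{jk}(Z_jZ_k-\delta_{jk})
+\ell\sum_{j<k}[\sigma_j,\sigma_k]L_{jk}+R_\ell .
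\]
Here $(Z,L)$ is independent of $\mathcal F_{t-\ell}$. The remainder $R_\ell$ is
$\int_{t-\ell}^t\beta_s\,ds$ plus a term that is $O(\ell^{3/2})$ in $L^2$. So for some
constant $C_1$ we have $P(X_{t-\ell}\in O,\ |R_\ell|>C_1\ell)\to0$ as $\ell\to0$.

Suppose $\xi=[\sigma_j,\sigma_k]$. If $X_{t-\ell}\in O$, $|R_\ell|\le C_1\ell$ and
$X_t\in K$, then \eqref{line} confines $L_{jk}$ to an interval of length $CC_1$. This
interval is determined by $X_{t-\ell}$, $Z$ and the other areas. Since $(Z,L)$ has a
positive density that does not depend on $\ell$, there is $\vartheta<1$ such that
\[
1_O(X_{t-\ell})\,P(X_t\in K\mid\mathcal F_{t-\ell})\le\vartheta+o(1)
\quad\text{in probability.}
\]
If $\xi=\sigma_j$, the same holds with $\vartheta=0$. Indeed, all terms after
$\sqrt\ell\sigma Z$ are $o(\ell^{3/4})$ in probability, so \eqref{line} confines $Z_j$
to an interval of length $C\ell^{1/4}$.

By continuity, $X_t$ is $\mathcal F_{t-}$-measurable. By L\'evy's zero--one law, the
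left side tends to $1$ almost surely on $\{X_t\in K\}$. Hence $P(X_t\in K)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}(i)]
By Lemmas \ref{pc} and \ref{reg}, $V_0(x_0)\to J^*$. Let $p_{i+1}$ be a Borel selection
of $\partial V_{i+1}$. For $t\in[t_i,t_{i+1})$ and $u=\phi^N_i(x)$, put
\[
G_N(t,x)=\tfrac14\sum_{j,k}\E\big[p_{i+1}(Y)\cdot S_{jk}(x)\,(Z_jZ_k-\delta_{jk})\big].
\]
Then $|G_N|\le C\jp x$. Writing $i=i(t)$, we get from \eqref{tele} and \eqref{step1}
\[
J(u^N)-V_0(x_0)\le\int_0^T\E G_N(t,X^N_{t_i})\,dt+C\sqrt h .
\]

Every subsequence has a further subsequence with two properties. First, by
Lemma \ref{reg}, $V_{i(t)+1}(x)$ converges locally uniformly to some $v(t,x)$. Second,
by tightness, $(X^N,W)$ converges in law to some $(X,W)$. Stochastic integrals against
$W$ converge jointly with their integrands \cite[Theorem 2.2]{KP}, and the drift bound
passes to the limit. So $X$ is a process as in Lemma \ref{avoid}, for the filtration
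generated by $(X,W)$.

Fix $t\in(0,T)$, and let $\mathcal B$ be the set associated with $v(t,\cdot)$. Suppose
$x_N\to x\notin\mathcal B$, and form $Y$ from $x_N$. For each value of $Z$, all cluster
points of $p_{i+1}(Y)$ lie in $\partial v(t,x)$. All elements of this set have the same
scalar product with $S_{jk}(x)\in\DD_2(x)$. Since $Z_jZ_k-\delta_{jk}$ is centered,
$G_N(t,x_N)\to0$. Lemma \ref{avoid}, Skorokhod's representation and uniform
integrability now give $\E G_N(t,X^N_{t_i})\to0$. Dominated convergence in $t$
finishes the proof.
\end{proof}

\subsection{The necessary condition}

We build a problem in which one should leave a hypersurface $\{r=0\}$ at once, to
either side. The Euler step creates a spurious noise across this hypersurface. The
computed feedback waits for that noise to choose a side, and in the true system the
noise never comes.

\begin{proof}[Proof of Theorem \ref{main1}(ii)]
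\emph{Step 1: the data.} By Frobenius' theorem there is $r\in C_c^\infty(\R^n)$ with
$r(x_0)=0$, $\nabla r\cdot S_{jk}(x_0)\ne0$, and $\sigma^\top\nabla r=0$ near $x_0$.
Differentiating the last identity shows that $\Sigma=\sigma^\top D^2r\,\sigma$ has
entries $-\frac12\nabla r\cdot S_{jk}$ there. Choose $\delta\le1$ and
$\xi\in C_c^\infty(\R^n;\R^n)$ so that
\[
\sigma^\top\nabla r=0,\quad\Sigma\ne0,\quad\xi\cdot\nabla r=1
\qquad\text{on }O=\bar B_{2\delta}(x_0).
\]
Let $U$ be the set of probability vectors $(u^{(-1)},u^{(0)},u^{(1)})$. We define the
data at the vertices $v\in\{-1,0,1\}$ and extend them affinely. The vertex $v=0$ is
called waiting. Put $b^v=(v-\frac12\tr\Sigma)\xi$, so that $\LL^vr=v$ on $O$.

Let $\beta=\delta^2(1-t/T)-|x-x_0|^2$. Let $\alpha=e^{-1/\beta}$ where $\beta>0$, and
$\alpha=0$ elsewhere. Then $\alpha(T,\cdot)=0$, $\sqrt\alpha$ is Lipschitz, and
$|\LL^v\alpha|\le C\beta^{-4}\alpha\le C\sqrt\alpha$.

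Let $\eta\in(0,\frac14]$ be small. In this proof $c$ and $C$ do not depend on $\eta$,
and $h$ is small in terms of $\eta$. If $|r\LL^v\alpha|>\eta\alpha$, then
$\beta\le(C|r|/\eta)^{1/4}$. Hence, for a large constant $C_\eta$,
\[
|r\LL^v\alpha|\le\eta\alpha+G(r),\qquad G(r)=C_\eta\exp(-|r|^{-1/5}).
\]
The function $G$ vanishes to infinite order at $0$. So the costs
\[
f^0=2\eta\alpha+G(r),\qquad
f^v=\alpha+vr\,\LL^v\alpha+2G(r)1_{\{vr<0\}}\quad(v=\pm1)
\]
are smooth. The functions $F^v=f^v-|r|\LL^v\alpha$ satisfy
\begin{equation}\label{F}
F^0\ge\eta\alpha,\qquad F^v=\alpha\ \text{ if }vr\ge0,\qquad
F^v\ge\alpha/2\ \text{ if }vr<0\qquad(v=\pm1).
\end{equation}

\emph{Step 2: the true cost.} For $\ell>0$ let $\Theta(s)=|s|+\ell e^{-|s|/\ell}$. This
function is $C^2$, with $\Theta'(s)=\sgn(s)(1-e^{-|s|/\ell})$ and
$\Theta''(s)=\ell^{-1}e^{-|s|/\ell}$. We have
$\LL^v(\alpha\Theta(r))=\Theta(r)\LL^v\alpha+v\alpha\Theta'(r)$. Apply It\^o's formula
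to $\alpha\Theta(r)$ and let $\ell\to0$. By \eqref{F}, every control satisfies
\begin{equation}\label{regret}
J(u)=\E\int_0^T\sum_vu_t^{(v)}(F^v-v\alpha\sgn r)\,dt
\ge\eta\,\E\int_0^Tu^{(0)}_t\alpha\,dt .
\end{equation}

\emph{Step 3: two barriers.} We claim that, for a suitable $\lambda=c\eta$ and
$\ell=h/\lambda$,
\begin{equation}\label{barrier}
-\alpha(t_i,\cdot)\Theta(r)-Ch\le V_i\le-\alpha(t_i,\cdot)|r|+Ch .
\end{equation}
By backward induction, it suffices to check the one-step inequalities up to $Ch^2$.
From $x\notin O$ the Euler step reaches the support of $\alpha$ with probability
$O(h^2)$, and $\min_uf=0$ there. So let $x\in O$. On the smooth functions $\alpha$ and
$\alpha r$, the Euler step acts as $1+h\LL^u$ up to $O(h^2)$.

For the upper bound, choose $v=\pm1$ with $vr(x)\ge0$. Then $f^v=v\LL^v(\alpha r)$ at
$x$, and $-\alpha|r|\le-v\alpha r$ everywhere. This gives the required inequality.

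For the lower bound, put $\mathsf e=e^{-|r(x)|/\ell}$ and $\Delta=r(Y)-r(x)$. Since
$\sigma^\top\nabla r(x)=0$, we have $|\Delta|\le Ch\jp Z^2$. Taylor's formula gives
\[
\Theta(r(Y))\le\Theta(r(x))+\Theta'(r(x))\Delta
+C\lambda h\,\mathsf e\,\jp Z^4e^{C\lambda\jp Z^2}.
\]
Multiply by $\alpha(t_{i+1},Y)$ and take expectations. The first two terms give a
combination of $\alpha$ and $\alpha r$ with bounded coefficients. In the third, use
$\alpha(t_{i+1},Y)\le2\alpha(t_i,x)+Ch\jp Z^2$ and take $\lambda$ small. Also, for small
$h$,
\[
|(\Theta(r)-|r|)\LL^u\alpha|\le C\ell\mathsf e\sqrt\alpha\le\lambda\mathsf e\alpha+h .
\]
Altogether, $h^{-1}\big(\E[\alpha\Theta(r)](t_{i+1},Y)-[\alpha\Theta(r)](t_i,x)\big)-f$
is at most
\[
\sum_vu^{(v)}\big[v\alpha\sgn(r)(1-\mathsf e)+C_2\lambda\mathsf e\alpha-F^v\big]+Ch,
\]
with $C_2$ independent of $\eta$. Take $\lambda=\eta/C_2$. Each bracket is then
nonpositive by \eqref{F}, which proves \eqref{barrier}. In particular
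$J^*=\lim V_0(x_0)=0$.

\emph{Step 4: the scheme waits.} Let
\[
K=\{(t,x):0\le t\le T/4,\ |x-x_0|\le\delta/2,\ r(x)=0\}.
\]
On $K$ we have $c\le\alpha\le1$. Fix $(t_i,x)\in K$, let $Y$ be the Euler step under
waiting, and put
\[
\Gamma(\theta)=h^{-1}\E V_{i+1}(Y+\theta h\xi(x)).
\]
The limits below are as $h\to0$ with $\eta$ fixed, and are uniform on $K$.

After $k$ waiting steps of the Euler chain, $r/h$ converges in $L^2$ to
\[
s_k=\tfrac12\sum_{l=1}^k\big((Z^l)^\top\Sigma(x)Z^l-\tr\Sigma(x)\big),
\]
where the $Z^l$ are independent standard Gaussian vectors. By H\"older's inequality,
$\E|s_k|\ge(\E s_k^2)^{3/2}(\E s_k^4)^{-1/2}\ge c\sqrt k$. Wait for
$k=\lfloor1/\eta\rfloor$ steps and then use the upper barrier. This gives
\[
\Gamma(0)\le2\eta k-c\sqrt k+C+o(1)\le C-c\eta^{-1/2}+o(1).
\]
With $\theta_*=\eta^{-5/4}$, the lower barrier gives
\[
\Gamma(\pm\theta_*)\ge-\alpha\big(\theta_*+\E|s_1|
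+\lambda^{-1}e^{-\lambda\theta_*}\E e^{\lambda|s_1|}\big)-C-o(1)
\ge-\alpha\theta_*-C-o(1).
\]
Thus $(\Gamma(\pm\theta_*)-\Gamma(0))/\theta_*\ge-\alpha+c\eta^{3/4}-o(1)$ for small
$\eta$. Fix $\eta$ so small that $c\eta^{3/4}\ge4\eta$ and $3\eta<\min_K\alpha$.

By Lemma \ref{reg}, $\Gamma(\theta)-C_0h|\xi(x)|^2\theta^2$ is concave. Here $C_0$ may
depend on $\eta$, but not on $h$. So for small $h$,
\[
\Gamma(\theta)-\Gamma(0)\ge-(\alpha-3\eta)|\theta|\qquad(|\theta|\le1).
\]
A control $u$ corresponds to $\theta=u^{(1)}-u^{(-1)}$, and $|\theta|\le1-u^{(0)}$.
Therefore
\[
\frac{\QQ_i(x,u)-\QQ_i(x,\text{wait})}h
=(1-u^{(0)})(1-2\eta)\alpha+\Gamma(\theta)-\Gamma(0)\ge\eta(1-u^{(0)}).
\]
Hence waiting is the unique minimizer on $K$.

\emph{Step 5: conclusion.} Under waiting, the true state satisfies $dr(X_t)=0$ while
it is in $O$. Let $\tau>0$ be the exit time from $B_{\delta/2}(x_0)$ of the process
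that always waits. This time does not depend on $N$. By Step 4 and induction on $i$,
the control $u^N$ waits until $\tau\wedge(T/4)$. Now \eqref{regret} gives
$J(u^N)\ge c\eta\,\E[\tau\wedge(T/4)]>0$ for all large $N$.
\end{proof}

\subsection{Straight noise}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $V=V_{i+1}$ and $p\in\partial V(x)$. In \eqref{step2} take
\[
q(y)=V(x)+p\cdot(y-x)+C_0|y-x|^2\ge V(y).
\]
Applying \eqref{time} twice gives $(T_i^u)^2V(x)\ge V(x)-Ch\jp x^2$. The position after
these two Euler steps differs from a copy of $\tilde Y$ by $O(h\jp x)$ in $L^1$. Hence
$\E V(\tilde Y)\ge V(x)-Ch\jp x^2$, and
\[
\E|V-q|(\tilde Y)=\E q(\tilde Y)-\E V(\tilde Y)\le Ch\jp x^2 .
\]
So $e_i\le Ch^{3/2}\jp x^2$. By \eqref{tele}, $J(u^N)\le V_0(x_0)+C\sqrt h$.
Lemmas \ref{reg} and \ref{pc} complete the proof.
\end{proof}

\subsection{Elliptic noise}

Assume (A3). To improve \eqref{step2}, we must show that, on average along the true
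trajectory, $V_i$ is close to a quadratic polynomial at scale $\sqrt h$. We do this by
constructing a classical subsolution of the Bellman equation whose excess controls
that distance.

\begin{lemma}\label{c11}
If $p\in\partial V_i(x)$ and $p'\in\partial V_i(x')$, then
$|p-p'|\le C(\sqrt h+|x-x'|)$. Consequently
\begin{equation}\label{quad}
|V_i(x+y)-V_i(x)-p\cdot y|\le C(h+|y|^2),
\end{equation}
and $\varrho_i\le Ch^2$ in Lemma \ref{step}.
\end{lemma}

\begin{proof}
The function $y\mapsto V_i(x)+p\cdot y+C_0|y|^2-V_i(x+y)$ is convex and nonnegative.
By \eqref{time}, its expectation at an Euler increment is at most $Ch$. By
ellipticity, its average over $B_{4\sqrt h}$ is at most $Ch$. So it is at most $Ch$ on
$B_{2\sqrt h}$, and its subgradients are $O(\sqrt h)$ on $B_{\sqrt h}$. Chaining along a
segment proves the first claim, and \eqref{quad} follows. Finally,
\[
\varrho_i\le p\cdot\E R+C\,\E\big[(\sqrt h+|Y+M-x|+|R|)\,|R|\big]\le Ch^2
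\]
for $p\in\partial V_{i+1}(x)$, by Lemma \ref{taylor}.
\end{proof}

Extend the coefficients as constants in $t$ outside $[0,T]$. Put $V_i=V_0+C_1t_i$ for
$i<0$ and $V_i=V_N+C_1(t_i-T)$ for $i>N$, and write $V(t_i,x)=V_i(x)$. If $C_1$ is
large, then \eqref{time} and \eqref{quad} show that the residual
\[
A^u(t_i,x)=f(t_i,x,u)+h^{-1}(T_i^uV_{i+1}-V_i)(x)
\]
satisfies $0\le A^u\le C$ for all $i\in\mathbb Z$.

For $z=(t,x)$ and $\zeta=(s,y)$, put $z\oplus\zeta=(t+hs,x+\sqrt hy)$. Given a kernel
$k$ on $\R^{1+n}$, define
\[
k\star F(z)=\sum_{s:\,t+hs\in h\mathbb Z}\int k(\zeta)F(z\oplus\zeta)\,dy,\qquad
k\diamond F(z)=\int k(\zeta)F(z\oplus\zeta)\,d\zeta .
\]
Let $\omega(\zeta)=\jp\zeta^{-2n-12}$. It satisfies
\[
\omega(\zeta+\zeta')\le C\omega(\zeta)/\omega(\zeta'),\qquad
\omega(\zeta)\omega(\zeta')\le C\omega(\zeta+\zeta')(\omega(\zeta)+\omega(\zeta')).
\]
Hence, if $F=\omega\star F_0$ or $F=\omega\diamond F_0$ with $F_0\ge0$, then
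\begin{equation}\label{slow}
F(z\oplus\zeta)\le CF(z)/\omega(\zeta),\qquad \omega\star F+\omega\diamond F\le CF .
\end{equation}

We use the Fourier transform $\hat k(\tau,\xi)=\int e^{-\mathrm i(s\tau+y\cdot\xi)}k$.
Given $(z,u)$, freeze the coefficients there and put
\begin{gather*}
\theta(\tau,\xi)=\mathrm i\tau+\mathrm i\sqrt h\,b\cdot\xi+\tfrac12\xi^\top a\xi,\\
\bar A(t_i,x')=h^{-1}\big(\E V_{i+1}(x'+bh+\sqrt h\sigma Z)-V_i(x')\big).
\end{gather*}
If $\hat k$ is supported where $|\theta|\le1$, define the real kernel $k_\theta$ by
$\hat k_\theta=\theta(1-e^{-\theta})^{-1}\hat k$. For the kernels used below we then
have the exact identity
\begin{equation}\label{exact}
\LL^u(k\star V)(z)=k_\theta\star\bar A(z).
\end{equation}
Indeed, $h$ times either side has the form $k'\star V(z)$. On the left
$\hat k'=-\theta\hat k$, and on the right $\hat k'=(e^{-\theta}-1)\hat k_\theta$. Also,
Poisson summation in $s$ gives $k\star1=k_\theta\star1=\hat k(0)$ when $\hat k$ is
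supported in the unit ball.

\begin{lemma}\label{kernel}
There are $\varepsilon\in(0,1)$, with $|\theta|\le1$ on $B_{2\varepsilon}$, and a radial
kernel $\rho$ of integral one with the following properties. The support of $\hat\rho$
lies in $B_\varepsilon$, all derivatives of $\rho$ are $O(\omega)$, and, uniformly in
$z,u,h$,
\[
c\,\omega\le\rho_\theta\le C\omega,\qquad
|\rho_\theta(s,y)-\rho_\theta(s,-y)|\le C\sqrt h\,\omega(s,y).
\]
\end{lemma}

\begin{proof}
Take a real radial Schwartz function $\varphi\ne0$ with $\hat\varphi$ supported in
$B_{1/2}$. Let $\rho_0$ be the ordinary convolution $\omega*\varphi^2$, normalized to
have integral one. It is comparable to $\omega$, its derivatives are $O(\omega)$, and
\[
|k*\rho_0|\le C\rho_0\int|k|/\omega
\]
for every Schwartz function $k$. Put $\rho(\zeta)=\varepsilon^{n+1}\rho_0(\varepsilon\zeta)$.

After rescaling by $\varepsilon$, the multiplier $\theta(1-e^{-\theta})^{-1}-1$ is
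$O(\varepsilon)$ in every $C^j(B_2)$. Multiply it by a cutoff equal to one on $B_1$,
and apply the last inequality. This gives $|\rho_\theta-\rho|\le C\varepsilon\rho\le\rho/2$
for a small $\varepsilon$, which we now fix. Replacing $b$ by $0$ changes the multiplier
by $O(\sqrt h)$ in every $C^j$, and makes $\rho_\theta$ even in $y$. This proves the last
bound.
\end{proof}

Fix also a real radial Schwartz kernel $\chi$, with $\hat\chi$ supported in
$B_\varepsilon$ and equal to one near $0$. Define
\[
w=\rho\star V,\qquad\tilde w=\chi\star V,\qquad\mu^u=\omega\star A^u,\qquad
\Lambda=\omega\diamond(h|D^3\tilde w|^2).
\]
By \eqref{time}, \eqref{quad} and the symmetry of the kernels,
\begin{equation}\label{wV}
|w(t_i,\cdot)-V_i|\le Ch,\qquad
|\nabla\tilde w|+|D^2\tilde w|+\sqrt h|D^3\tilde w|\le C .
\end{equation}
We have $\tilde w=\psi\diamond\tilde w$ for any Schwartz function $\psi$ with
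$\hat\psi=1$ on $B_\varepsilon$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{repro}
\sqrt h|D^3\tilde w|+h|D^4\tilde w|\le C\sqrt\Lambda .
\end{equation}
Let $q^x(t_i,\cdot)$ be the second-order Taylor polynomial of $\tilde w(t_i,\cdot)$ at
$x$. The distance from $V$ to quadratic polynomials near $z=(t,x)$ is measured by
\[
\EE(z)=h^{-1}\big(\jp\cdot\,\omega\big)\star|V-q^x|\,(z).
\]

\begin{lemma}\label{freeze}
Fix $(z,u)$ and put $\mathcal R=A^u-f(z,u)-\bar A$. Then
$|\mathcal R(z\oplus\zeta)|\le C\sqrt h\jp\zeta$. If $|k|\le C\omega$ and
$|\int k(s,y)y\,dy|\le C\sqrt h\jp s^{-2}$, then
\[
|k\star\mathcal R(z)|\le C\big(h+\sqrt h\,\EE(z)\big).
\]
\end{lemma}

\begin{proof}
Let $z'=z\oplus\zeta=(t_i,x')$, and mark coefficients at $(z',u)$ by a prime. Let
$\gamma$ and $\gamma'$ be the densities of $N(\sqrt hb,a)$ and $N(\sqrt hb',a')$. Then
\[
\mathcal R(z')=f'-f+h^{-1}\int V_{i+1}(x'+\sqrt hy')(\gamma'-\gamma)(y')\,dy',
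\]
and $|\gamma'-\gamma|(y')\le C\sqrt h\jp\zeta e^{-c|y'|^2}$.

For the first bound, use \eqref{quad} at $x'$. The affine part contributes
$p\cdot(b'-b)$, and the rest contributes $O(\sqrt h\jp\zeta)$.

For the second bound, write $V_{i+1}=q+(V_{i+1}-q)$ with $q=q^x(t_{i+1},\cdot)$.
Together with $f'-f$, the polynomial contributes
\[
f'-f+\nabla q(x')\cdot(b'-b)+\tfrac12D^2q:(a'-a)+O(h)
=\sqrt h\,l_i\cdot y+O(h\jp\zeta^2).
\]
Here $l_i$ does not depend on $y$, and is bounded by \eqref{wV}. After integration
against $k$ this is $O(h)$. The remaining part is at most
\[
C\sqrt h\jp\zeta\int h^{-1}|V_{i+1}-q|(x+\sqrt h(y+y'))\,e^{-c|y'|^2}dy' .
\]
A Gaussian convolution in $y$ and a unit shift in $s$ increase the weight
$\jp\zeta\omega$ by at most a constant factor. So this part contributes at most
$C\sqrt h\,\EE(z)$.
\end{proof}

\begin{lemma}\label{dist}
For every $u\in U$ we have $\EE^2\le C(\mu^u+\Lambda+h)$.
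\end{lemma}

\begin{proof}
First let $z=(t_i,x)$ be a grid point. On $(\R/2\pi\mathbb Z)\times\R^n$ consider
\[
\hat\kappa=\frac{e^{-\theta}-\hat\chi}{e^{-\theta}-1}.
\]
By ellipticity the denominator vanishes only at the origin, and $\hat\kappa=1$ near the
origin. So $\hat\kappa$ is smooth and rapidly decreasing, uniformly in $z,u,h$. It is
therefore the transform of a kernel $\kappa=O(\omega)$ on $\mathbb Z\times\R^n$ of total
mass one. Since $(\hat\kappa-1)(e^{-\theta}-1)=1-\hat\chi$,
\[
h^{-1}(V-\tilde w)(z)=\kappa\star\bar A(z)-\bar A(z).
\]
Substitute $\bar A=A^u-f(z,u)-\mathcal R$. The constant cancels, and
Lemma \ref{freeze} gives
\[
h^{-1}|V-\tilde w|\le A^u+C\mu^u+C\sqrt h\qquad\text{at all grid points.}
\]
Both $A^u$ and $\mu^u$ are bounded. By Cauchy--Schwarz and \eqref{slow}, the
contribution of $V-\tilde w$ to $\EE(z)$ is at most $C\sqrt{\mu^u(z)}+C\sqrt h$, for any
$z$.

Next, Taylor's formula, \eqref{repro} and \eqref{slow} give
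\[
h^{-1}|\tilde w-q^x|(z\oplus\zeta)\le C\jp\zeta^3\omega(\zeta)^{-1/2}\sqrt{\Lambda(z)} .
\]
The weight $\jp\zeta^4\omega^{1/2}=\jp\zeta^{-n-2}$ is summable. So this part
contributes at most $C\sqrt{\Lambda(z)}$.
\end{proof}

\begin{lemma}\label{energy}
Every control $u$, with state $X$, satisfies
\[
J(u)-V_0(x_0)\ge c\,\E\int_0^T(\mu^{u_t}+\Lambda)(t,X_t)\,dt-Ch .
\]
\end{lemma}

\begin{proof}
Use \eqref{exact} with $k=\rho$ and with $k=\partial_{y_j}\partial_{y_l}\chi$. In both
cases $k_\theta$ satisfies the hypotheses of Lemma \ref{freeze}. For $\rho$ this follows
from Lemma \ref{kernel}. In the second case $k_\theta$ is a second derivative in $y$, so
its mass and its first moments in $y$ vanish. Since $A^u\ge0$, Lemmas \ref{freeze} and
\ref{dist} give
\begin{align}
\LL^uw+f&\ge c\mu^u-C\big(h+\sqrt{h\mu^u}+\sqrt{h\Lambda}\big),\label{Lw}\\
h|\LL^uD^2\tilde w|&\le C\big(\mu^u+h+\sqrt{h\Lambda}\big).\label{LD}
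\end{align}

Put $\Phi=h\,\omega\diamond|D^2\tilde w|^2$, so that $0\le\Phi\le Ch$. Let $\LL_z^u$ be
the operator with coefficients frozen at $z$. By the product rule, ellipticity and
\eqref{wV},
\[
\LL^u\Phi(z)\ge\lambda_0\Lambda(z)
-C\int\omega(\zeta)\,h|\LL^u_zD^2\tilde w|(z\oplus\zeta)\,d\zeta .
\]
By \eqref{repro}, replacing $\LL_z^u$ by $\LL^u$ changes
$h|\LL^u_zD^2\tilde w|(z\oplus\zeta)$ by at most
$C\jp\zeta\sqrt{h\Lambda(z\oplus\zeta)}$. Then \eqref{LD}, Cauchy--Schwarz and
\eqref{slow} yield
\[
\LL^u\Phi\ge\lambda_0\Lambda-C\big(\mu^u+h+\sqrt{h\Lambda}\big).
\]
Add a small fixed multiple $\delta$ of this to \eqref{Lw}, and use Young's inequality.
The function $\Psi=w+\delta\Phi$ then satisfies
\[
\LL^u\Psi+f\ge c(\mu^u+\Lambda)-Ch\qquad\text{for all }u\in U .
\]
For fixed $h$ it is smooth, with bounded derivatives on $[0,T]\times\R^n$. By
\eqref{wV}, $|\Psi(t_i,\cdot)-V_i|\le Ch$. It\^o's formula completes the proof.
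\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
Lemma \ref{energy} gives $V_0(x_0)\le J^*+Ch$. Put
\[
S=h\,\E\sum_{i=0}^{N-1}\EE(t_i,X^N_{t_i})^2,
\]
which is finite because $\EE$ is bounded. Apply \eqref{step2} with
$q=q^x(t_{i+1},\cdot)$. By ellipticity and Lemma \ref{c11},
$e_i(x,u)\le Ch^{3/2}\EE(t_i,x)+Ch^2$. Hence \eqref{tele} gives
\begin{equation}\label{up}
J(u^N)-V_0(x_0)\le C\sqrt{hS}+Ch .
\end{equation}

For $t\in[t_i,t_{i+1})$, we have $|X^N_t-X^N_{t_i}|\le C\sqrt h$ with probability at
least $1/2$ given $\mathcal F_{t_i}$. On that event, \eqref{slow} shows that the values
of $\mu^{u^N_t}+\Lambda$ at $(t,X^N_t)$ and at $(t_i,X^N_{t_i})$ are comparable.
Lemmas \ref{energy} and \ref{dist} therefore give
\[
J(u^N)-V_0(x_0)\ge cS-Ch .
\]
Together with \eqref{up}, this forces $S\le Ch$. Thus
\[
J^*\le J(u^N)\le V_0(x_0)+Ch\le J^*+Ch .\qedhere
\]
\end{proof}

\section{Examples}

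The first two examples illustrate the criterion. The last two show that the orders in
Theorems \ref{main2} and \ref{main3} are sharp.

\begin{example}
Let $d=1$ and $\sigma(x)=Bx$ for a matrix $B$. The noise is straight exactly when every
nonzero vector in the range of $B$ is an eigenvector. Hence $\sigma$ is reliable if and
only if $B^2=\lambda B$ for some real $\lambda$. In particular, two geometric Brownian
motions with a common noise and different nonzero volatilities do not form a reliable
system.
\end{example}

\begin{example}
On $\R^3$ let $\sigma_1=(0,0,1)$ and $\sigma_2=(\cos x_3,\sin x_3,0)$. Then
$S_{12}=[\sigma_1,\sigma_2]=(-\sin x_3,\cos x_3,0)$. Assumption (A2) fails, but
$\DD_2=\R^3$, so $\sigma$ is reliable.
\end{example}

\begin{example}[Order $1/2$ for additive noise]
Let $T=1$, $x_0=0$, $U=\{-1,0,1\}$ and
\[
dX^1=dW^1,\qquad dX^2=(X^1+u)\,dt+t\,dW^1,\qquad dX^3=dW^2 .
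\]
Put $r=x^2-tx^1$, where superscripts denote coordinates. For a nonnegative
$\psi\in C_b^\infty(\R)$, take
\[
f=-ur+(1-t)|u|+\psi(x^3)(1-|u|),\qquad g=0 .
\]
In the true system $dr=u\,dt$. So $\frac d{dt}[(1-t)|r|]\le-ur+(1-t)|u|$, and
\[
J(u)\ge\E\int_0^1\psi(X_t^3)(1-|u_t|)\,dt .
\]
The control $u\equiv1$ has cost $0$. Hence $J^*=\bar J_N=0$.

An Euler step sends $r$ to $r+h(u-\Delta W^1)$, where $\Delta W^1$ is the increment of
$W^1$. By induction, $V_i$ depends only on $(r,x^3)$, and it is even and
$(1-t_i)$-Lipschitz in $r$. The variable $|1-\Delta W^1|$ stochastically dominates
$|\Delta W^1|$, and its mean is at most $1+h$. Coupling these two variables
monotonically, we find at $r=0$ that
\begin{align*}
\frac{\QQ_i(x,\pm1)-\QQ_i(x,0)}h
&\ge1-t_i-\psi(x^3)-(1-t_{i+1})\big(1+h-\sqrt{2h/\pi}\big)\\
&\ge(1-t_{i+1})\sqrt{2h/\pi}-\psi(x^3).
\end{align*}
This is positive if $t_{i+1}\le\frac12$ and $\psi(x^3)\le\sqrt h/3$. Let $\tau$ be the
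first time at which $\psi(X^3)>\sqrt h/3$. For $h\le\frac14$, the control $u^N$ vanishes
until $\tau\wedge\frac14$. Therefore
\[
J(u^N)-J^*\ge\E\int_0^{\tau\wedge1/4}\psi(X^3_t)\,dt .
\]

For the constant $\psi=\sqrt h/3$, the right side equals $\sqrt h/12$. These data
satisfy (A1) and (A2) uniformly in $N$, so the bound of Theorem \ref{main2} is attained
up to a constant.

For a problem that does not depend on $N$, take $\psi(y)=e^{-1/y}1_{\{y>0\}}$. Then
$\tau$ is the hitting time of $y_h=1/\log(3/\sqrt h)$, and $\psi\ge c\sqrt h$ on
$(y_h-y_h^2,y_h)$. With probability at least $c$, the Brownian motion $X^3$ reaches the
midpoint of this interval before time $1/8$, and then stays in the interval for a time
$y_h^4$. So for all large $N$,
\[
c\,N^{-1/2}(\log N)^{-4}\le J(u^N)-J^*\le CN^{-1/2}.
\]
\end{example}

\begin{example}[Order one for elliptic noise]
Let $n=d=1$, $dX=dW$, $U=[-1,1]$, $f=(u-\sin x)^2$ and $g=0$. Then $J^*=0$, while
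\[
J(u^N)\ge\sum_{i=0}^{N-1}\int_{t_i}^{t_{i+1}}
\E\operatorname{Var}(\sin X_t\mid\mathcal F_{t_i})\,dt\ge ch .
\]
\end{example}

\section{Conclusion}

For Scheme \ref{scheme}, conditions on the noise can replace smoothness of the feedback.
Bounded data with uniformly elliptic noise give order one. Straight uncontrolled noise
gives order $1/2$, which is sharp in that class. For smooth, autonomous and uncontrolled
noise, Theorem \ref{main1} decides convergence when $d=1$, and when the Lie algebra has
constant rank and step at most two.

Three points remain open. We do not decide reliability when the $S_{jk}$ lie in
$\DD_\infty$ but not in $\DD_2$. We do not know whether the order $1/2$ is sharp for a
constant degenerate $\sigma$. Finally, the failure in Theorem \ref{main1}(ii) is proved
for an initial state on a particular hypersurface, and we do not claim that it is
generic.

\end{document}
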